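# On the Exact Convex Rates of SET-Adam: Layer Width in Place of Monotone Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** SET-Adam narrows the range of the adaptive stepsizes of Adam by three layerwise operations. Its known convex guarantee, of order $\sqrt{\log T/T}$, requires vanishing momentum, bounded iterates and monotone adaptive stepsizes. We remove all three conditions and determine the worst-case error. Suppose the gradients are bounded and Hölder continuous with exponent $\nu$, and the smallest layer has $n$ parameters. For $\nu>1/4$, the iterates converge and the error is $O(T^{-1/2})$, independently of the dimension. For $0<\nu<1/4$, the exact order of the worst-case error is $T^{-1/2}+n^{-3/2}T^{(1-7\nu)/(2-2\nu)}$. For nonsmooth $G$-Lipschitz functions and iterates within distance $D$ of a minimiser, the error floor has exact order $DG\min\{1,\,G/\sqrt{n\epsilon},\,G^2/(n^{3/4}\epsilon)\}$, where $\epsilon$ is the stabilising constant. The lower bounds use exact gradients of a single convex function. They also show that the gain in $n$ disappears when the down-scaling operation is removed.

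## I. Introduction

Adam [1] equips stochastic gradient descent (SGD) with momentum with a separate adaptive stepsize for each coordinate. Several of its successors, including AdaBound [2], AdaBelief [3] and Aida [4], keep these stepsizes close to one another. SET-Adam, proposed by Zhang [5], does so by processing the second momentum layer by layer, as shown in Alg. 1.

> **Algorithm 1: SET-Adam [5]**
>
> **Input:** $\theta_0\in\mathbb R^d$; $\beta_1,\beta_2,\tau\in[0,1)$; $\lambda\in(0,1]$; $\eta,\epsilon>0$. Set $m_0=v_0=0$ and $\beta_{1t}=\beta_1\lambda^t$.
>
> For $t=1,2,\ldots$, given a (sub)gradient $g_t$ of $f$ at $\theta_{t-1}$:
>
> 1. $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$
> 2. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\hat v_t=v_t/(1-\beta_2^t)$
> 3. For each layer $l$:
>    - $u_{l,t}=\gamma_{l,t}\hat v_{l,t}$, where $\gamma_{l,t}=\cos^2\angle(v_{l,t},\mathbf 1)$ (down-scaling)
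>    - $w_{l,t}=\sqrt{u_{l,t}+\epsilon}$ ($\epsilon$-embedding)
>    - $\tilde w_{l,t}=w_{l,t}-\tau\min_iw_{l,t}[i]$ (down-translating)
> 4. $\theta_t=\theta_{t-1}-\dfrac{\eta}{(1-\beta_1^t)\sqrt t}\,\dfrac{m_t}{\tilde w_t}$

Theorem 1 of [5] bounds the error of the averaged iterate by $O(d\sqrt{\log T/T})$ for a differentiable convex function with bounded gradients. It assumes that $\lambda<1$, that the iterates stay in a fixed ball, and that
$$\tilde w_t[i]\le\tilde w_{t-1}[i]\quad\text{for all } i \text{ and } t\ge2. \tag{1}$$
The method used in practice has $\lambda=1$, and it enforces neither of the other two conditions. Moreover, the bound shows no benefit from down-scaling.

Monotonicity is a familiar obstacle. Reddi et al. [6] showed that projected Adam can have linear regret on a periodic sequence of losses, and Heilman and Mohanty [7] extended this to all $\beta_1,\beta_2$. AMSGrad [6] enforces a monotone denominator, and Alacaoglu et al. [8] proved its regret bound with constant momentum. For Adam itself, there are stationarity guarantees under suitable parameter choices [9]–[11], rates under gradient domination [12], and a priori bounds for strongly convex problems [13]. Convex guarantees for an AdamW-type method are given in [14]. Closest in spirit to this paper, Savarese et al. [15] showed that Adam recovers the rate of SGD when $\epsilon$ grows with the horizon. These works do not cover layerwise down-scaling, and we know of no later improvement of the convex theorem of [5].

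Our sharp bounds hold under the parameter condition
$$\lim_{t\to\infty}\beta_{1t}^2<\beta_2. \tag{2}$$
For $\lambda=1$ this is the usual condition $\beta_1^2<\beta_2$. For $\lambda<1$ it only asks that $\beta_2>0$. Remark 3 covers the remaining parameters.

The paper makes four contributions.

(a) We bound the regret without (1) and with constant momentum allowed. The price is an error floor that decreases with the layer width (Theorem 1). If (1) does hold, the floor vanishes and the rate of [5] is recovered without the logarithm.

(b) We obtain rates for every Hölder exponent $\nu$ without assuming bounded iterates. For $\nu>1/4$, the rate is $O(T^{-1/2})$ and the iterates converge to a minimiser (Theorem 2).

(c) We prove matching lower bounds (Theorem 3). In $T$ and $n$, the only gaps are logarithms at $\nu\in\{0,1/4\}$ when the iterates are not assumed bounded.

(d) We show that down-scaling is responsible for the gain in width, and that higher powers of the cosine give no further gain (Corollary 1).

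**Notations:** Products, quotients and inequalities of vectors are elementwise, and $\|\cdot\|$ is the Euclidean norm. Layer $l$ has $d_l$ parameters, and $n=\min_ld_l$ is called the width. We set $u_{l,t}=0$ when $v_{l,t}=0$. For a minimiser $\theta^*$, we write $f^*=f(\theta^*)$, $R_t=\|\theta_t-\theta^*\|$ and $\bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t$. The positive constants $c,C$ may change from line to line. They never depend on $T$, $d$, the number of layers or their sizes.

## II. Convergence Analysis of SET-Adam

In this section, we first write SET-Adam as a perturbed momentum method and measure the perturbation. We then treat Lipschitz functions and functions with Hölder gradients.

### A. Down-scaling for controlling the perturbation

Define
$$a_t=\frac{\eta}{(1-\tau)\sqrt\epsilon\,(1-\beta_1^t)\sqrt t},\qquad p_t=\frac{(1-\tau)\sqrt\epsilon}{\tilde w_t},\qquad q_t=\mathbf 1-p_t,\qquad e_t=q_tm_t,$$
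and $\Gamma_t=\sum_{s\le t}a_s$. The scalars $a_t$ decrease, and the update becomes
$$\theta_t=\theta_{t-1}-a_tp_tm_t=\theta_{t-1}-a_t(m_t-e_t). \tag{3}$$

The effect of a given additive error on subgradient methods is well understood [16], [17]. Our task is to find the size of $e_t$. Since $\gamma_{l,t}=\|\hat v_{l,t}\|_1^2/(d_l\|\hat v_{l,t}\|^2)$, we have
$$\langle u_{l,t},\hat v_{l,t}\rangle=\frac{\|\hat v_{l,t}\|_1^2}{d_l},\qquad \|u_{l,t}\|_\infty\le\|u_{l,t}\|\le\frac{\|\hat v_{l,t}\|_1}{\sqrt{d_l}}. \tag{4}$$
The right-hand sides do not depend on how unevenly the gradient is spread over the layer.

**Lemma 1.** *Let $V_t=\|\hat v_t\|_1$. With $C$ depending only on $(\beta_1,\beta_2,\lambda,\tau)$, we have $0\le q_t\le\min\{1,CV_t/(\epsilon\sqrt n)\}$. Under (2),*
$$\|e_t\|^2\le C\min\Big\{V_t,\ \frac{V_t^2}{\epsilon n},\ \frac{V_t^3}{\epsilon^2n^{3/2}}\Big\}.$$

*Proof.* See Appendix A. ∎

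### B. Regret bound for Lipschitz functions

Define
$$\Lambda=\min\Big\{1,\ \frac{G}{\sqrt{n\epsilon}},\ \frac{G^2}{n^{3/4}\epsilon}\Big\}.$$

**Theorem 1.** *Run Alg. 1 on arbitrary vectors $g_t$ with $\|g_t\|\le G$. Let $\theta^*$ be any point with $R_t\le D$ for $0\le t\le T$. Under (2),*
$$\frac1T\sum_{t=1}^T\langle g_t,\theta_{t-1}-\theta^*\rangle\le C\Big(\frac{D^2\sqrt\epsilon}{\eta\sqrt T}+\frac{\eta G^2}{\sqrt{\epsilon T}}+DG\Lambda\Big), \tag{5}$$
*where $C$ depends only on $(\beta_1,\beta_2,\lambda,\tau)$. If the $g_t$ are subgradients of a convex $f$, the same bound holds for $f(\bar\theta_T)-f(\theta^*)$.*

*If (1) is assumed instead of (2), then (5) holds without the term $DG\Lambda$, and with $\sqrt\epsilon$ replaced by $\|g_1\|_\infty+\sqrt\epsilon$ in the first term.*

*Proof.* See Appendix B. ∎

**Remark 1.** The bound is pathwise, so it also applies to online and stochastic gradients. For a single layer, $\Lambda$ is small once $\epsilon$ dominates $G^2/n$, which bounds the *mean* squared entry of the gradient. If layer $l$ has its own gradient bound $G_l$, the proof replaces $G\Lambda$ by $(\sum_lG_l^2\Lambda_l^2)^{1/2}$, where $\Lambda_l$ is computed from $(G_l,d_l)$.

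### C. Convergence without conditions on the iterates

We call a convex function $\nu$-smooth, for $0<\nu\le1$, if
$$\|\nabla f(x)-\nabla f(x')\|\le H\|x-x'\|^\nu\quad\text{for all }x,x'.$$
Every convex $f:\mathbb R^d\to\mathbb R$ is called $0$-smooth.

Because $\epsilon$ lies inside the square root, the error in Lemma 1 is cubic in the recent gradients. We therefore need to control $\sum_ta_t\|g_t\|^3$, whereas the usual descent argument controls a sum of squares. Moreau envelopes are known to serve as Lyapunov functions for subgradient methods [18]. We obtain the cubic estimate by shrinking the envelope parameter at a rate adapted to $\nu$. Set
$$Z=n^{-3/4}T^\zeta,\qquad \zeta=\begin{cases}\dfrac{1-4\nu}{2(1-\nu)},&\nu<1/4,\\[2mm]0,&\nu\ge1/4.\end{cases}$$

**Theorem 2.** *Assume (2). Let $f$ be convex and $\nu$-smooth, $0\le\nu\le1$, with a minimiser $\theta^*$. Suppose $R_0\le D$ and $\|g_t\|\le G$ for all $t$. The following hold with $C$ depending only on $(G,H,D,\nu)$ and $(\beta_1,\beta_2,\lambda,\tau,\eta,\epsilon)$.*

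*(a) For every $T\ge1$,*
$$f(\bar\theta_T)-f^*\le\frac{C(1+Z^2+E_T)}{\sqrt T},$$
*where $E_T=\log T$ if $\nu=0$, $E_T=n^{-3/2}\log^2T$ if $\nu=1/4$, and $E_T=0$ otherwise.*

*(b) If also $R_t\le D$ for all $t\le T$, then $f(\bar\theta_T)-f^*\le C(1+Z)/\sqrt T$.*

*(c) If $\nu>1/4$, then $\theta_t$ converges to a minimiser, and $f(\bar\theta_T)-f^*=o(T^{-1/2})$.*

*Proof.* See Appendix C. ∎

**Remark 2.** Width can compensate for a lack of smoothness, since $Z\le1$ whenever $n\ge T^{4\zeta/3}$. For nonsmooth functions this reads $T\le n^{3/2}$.

**Remark 3.** Condition (2) enters the upper bounds only through the estimate of $\|e_t\|$. Without it, one can use $\|e_t\|\le\|q_t\|_\infty\|m_t\|$. Theorems 1 and 2 then hold for all $\beta_1,\beta_2\in[0,1)$ with $\Lambda=\min\{1,G^2/(\epsilon\sqrt n)\}$ and $Z=n^{-1/2}T^\zeta$.

## III. Lower Bounds

### A. On the sharpness of the two theorems

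The periodic counterexamples of [6], [7] change the loss at every step. We use a similar pattern of one large and several small slopes, but it must now be generated by a single convex function. To this end, part of the layer acts as a clock that selects the next linear piece. The same coordinates keep $\gamma_{l,t}$ away from zero. The construction draws on cyclic counterexamples for momentum methods [19] and on the smoothing of piecewise linear hard instances [20].

**Theorem 3.** *Let $\lambda=1$ and $\beta_1^2<\beta_2$. There is $n_0=n_0(\beta_1)$ such that the following hold for every partition into layers with $n\ge n_0$.*

*(a) There is $c=c(\beta_1,\beta_2,\tau)>0$ with the following property. For all $G,D,\epsilon>0$ and $\eta\le cD\sqrt\epsilon/G$, there are a polyhedral $G$-Lipschitz convex function, differentiable at every iterate, and a starting point such that $R_t\le D$ for all $t$ and*
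$$f(\bar\theta_T)-f^*\ge cDG\Lambda\quad\text{for all }T.$$
*For any prescribed finite horizon, $f$ can instead be taken continuously differentiable.*

*(b) Fix $\nu\in[0,1]$ and $G,H,D,\eta,\epsilon>0$. For every $T\ge2$, some $G$-Lipschitz instance of Theorem 2(a) has error at least $c(1+Z^2)/\sqrt T$. Some $G$-Lipschitz instance of Theorem 2(b) has error at least $c(1+Z)/\sqrt T$. Here $c$ has the same dependencies as $C$ in Theorem 2.*

*Proof.* See Appendix D. ∎

The range of $\eta$ in (a) includes the order $D\sqrt\epsilon/G$ that minimises (5). Taking $\beta_1=0$ shows that Theorem 1 of [5] would be false if (1) were simply deleted.

Table I collects the resulting rates. For fixed width and unrestricted iterates, the worst-case error tends to zero if and only if $\nu>1/7$.

**Table I.** Exact order of the worst-case error under the parameter conditions of Theorem 3. A dagger means up to logarithms.

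| Smoothness | Bounded iterates | Unrestricted iterates |
|---|---|---|
| $\nu=0$ | $T^{-1/2}+n^{-3/4}$ | $T^{-1/2}+n^{-3/2}T^{1/2}$ † |
| $0<\nu<1/4$ | $T^{-1/2}+n^{-3/4}T^{-3\nu/(2-2\nu)}$ | $T^{-1/2}+n^{-3/2}T^{(1-7\nu)/(2-2\nu)}$ |
| $\nu=1/4$ | $T^{-1/2}$ | $T^{-1/2}$ † |
| $\nu>1/4$ | $T^{-1/2}$ | $T^{-1/2}$ |

### B. On the role of down-scaling

Two variants are discussed in [5]. The method Adam$^\star$ has $\gamma_{l,t}=1$ and $\tau=0$. The other variant uses the fourth power of the cosine.

**Corollary 1.** *If $\gamma_{l,t}$ is replaced by $1$, then Theorems 1–3 hold with $n$ replaced by $1$ in $\Lambda$, $Z$ and $E_T$. If $\cos^2$ is replaced by $\cos^j$ with $j\ge2$, they hold as stated, with constants that may depend on $j$.*

*Proof.* See Appendix D. ∎

Thus, for fixed $G$ and $\epsilon$, the worst-case floor of SET-Adam is smaller than that of Adam$^\star$ by a factor of order $n^{3/4}$.

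## IV. Conclusions

We have determined the convex rates of SET-Adam without monotone stepsizes, vanishing momentum or bounded iterates. Its deviation from SGD with momentum is cubic in the gradient, and down-scaling reduces this deviation by the factor $n^{-3/4}$. These two facts give the rates in Table I, and the lower bounds show that none of the exponents can be improved. The logarithms at $\nu\in\{0,1/4\}$ and a stochastic version of Theorem 2 are left open.

## Appendix A: Proof of Lemma 1

Since $\sqrt\epsilon\le\min_iw_{l,t}[i]\le w_{l,t}$, we have
$$(1-\tau)\sqrt\epsilon\le\tilde w_t\le w_t-\tau\sqrt\epsilon.$$
Hence $0<p_t\le1$ and
$$q_t\le\frac{w_t-\sqrt\epsilon}{(1-\tau)\sqrt\epsilon}\le\frac{u_t}{2(1-\tau)\epsilon}.$$
The first claim now follows from (4).

Write $m_t=\sum_{s\le t}\omega_{ts}g_s$, where $\omega_{ts}=(1-\beta_{1s})\prod_{j=s+1}^t\beta_{1j}$. Then
$$0\le\omega_{ts}\le\beta_1^{t-s},\qquad 1-\beta_1\le\omega_{tt}\le\sigma_t:=\sum_s\omega_{ts}\le1. \tag{6}$$
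Under (2), $\omega_{ts}\le Cb^{t-s}$ for some $b<\sqrt{\beta_2}$. The Cauchy–Schwarz inequality gives
$$m_t^2\le\Big(\sum_s\frac{\omega_{ts}^2}{\beta_2^{t-s}}\Big)\sum_s\beta_2^{t-s}g_s^2\le C\hat v_t. \tag{7}$$
Also $q_t^2\le C\min\{1,u_t/\epsilon,u_t^2/\epsilon^2\}$. With $V=\|\hat v_{l,t}\|_1$, (4) and (7) yield
$$\|e_{l,t}\|^2\le C\min\Big\{V,\ \frac{V^2}{\epsilon d_l},\ \frac{V^3}{\epsilon^2d_l^{3/2}}\Big\}.$$
Summing over the layers completes the proof. ∎

## Appendix B: Proof of Theorem 1

Since $a_t$ decreases, summation by parts shows that every nonnegative sequence satisfies
$$\sum_{t=1}^T\frac{X_{t-1}-X_t}{a_t}\le\frac{\max_{t<T}X_t}{a_T}. \tag{8}$$

We handle the momentum as in [8]. Let $b_t=\beta_{1t}/(1-\beta_{1t})$, which is nonincreasing. Then $g_t=m_t+b_t(m_t-m_{t-1})$. With $x_t=\theta_t-\theta^*$,
$$\begin{aligned}\sum_{t=1}^T\langle g_t-m_t,x_{t-1}\rangle&=b_T\langle m_T,x_{T-1}\rangle+\sum_{t<T}\big\langle m_t,\ b_t(x_{t-1}-x_t)+(b_t-b_{t+1})x_t\big\rangle\\&\le b_1(GD+G^2\Gamma_T)\le C(D^2/a_T+G^2\Gamma_T).\end{aligned}\tag{9}$$
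Here we used $\|m_t\|\le G$ and $2GD\le D^2/a_T+a_TG^2$.

Expanding $R_t^2$ by (3) gives
$$2\langle m_t,x_{t-1}\rangle\le\frac{R_{t-1}^2-R_t^2}{a_t}+a_t\|m_t\|^2+2\|e_t\|R_{t-1}. \tag{10}$$
Since $V_t\le G^2$, Lemma 1 gives $\|e_t\|\le CG\Lambda$. By (8)–(10), the regret is at most $C(D^2/a_T+G^2\Gamma_T+TDG\Lambda)$, which proves (5). Convexity and Jensen's inequality give the statement about $\bar\theta_T$.

Under (1), put $p_0=p_1$ and $X_t=\sum_ix_t[i]^2/p_t[i]$. Since $1/p_t\le1/p_{t-1}$, expanding $X_t$ gives
$$2\langle m_t,x_{t-1}\rangle\le(X_{t-1}-X_t)/a_t+a_tG^2.$$
Moreover, $X_t\le D^2\|\tilde w_1\|_\infty/((1-\tau)\sqrt\epsilon)$ and $\|\tilde w_1\|_\infty\le\|g_1\|_\infty+\sqrt\epsilon$. The last claim follows from (8) and (9). ∎

## Appendix C: Proof of Theorem 2

Fix $\beta\in(0,1)$ with $\beta^2>\max\{\beta_1,\beta_2\}$, and define
$$N_t=\max_{s\le t}\beta^{t-s}\|g_s\|\le G.$$
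Summing geometric series gives $\|m_t\|\le CN_t$ and $V_t\le CN_t^2$. By Lemma 1 and $\tilde w_t\le\sqrt{G^2+\epsilon}$,
$$p_t\ge c,\qquad\|q_t\|_\infty\le CN_t^2,\qquad\|e_t\|\le Cn^{-3/4}N_t^3. \tag{11}$$

For $s\le j\le t$ and $k=t-s$, we have $N_j\le\beta^{-k}N_t$ and $a_j\le Ca_t\sqrt{1+k}$. Thus $\|\theta_{t-1}-\theta_{s-1}\|\le Ca_tk\sqrt{1+k}\,\beta^{-k}N_t$. As $\beta_1<\beta^2$, (6) gives
$$\sum_{s\le t}\omega_{ts}(N_t+\|g_s\|)\|\theta_{t-1}-\theta_{s-1}\|\le Ca_tN_t^2. \tag{12}$$

Let $\bar R=\max_{t\le T}R_t$. The main step is the following estimate.

**Lemma 2.** *Let $\bar\nu=\min\{\nu,1/3\}$ and $\xi_t=t^{-\bar\nu/(2-2\bar\nu)}$. Then*
$$S_T:=\sum_{t\le T}a_tN_t^3\le C\sum_{t\le T}\frac{\xi_t^3}{\sqrt t},\qquad\sum_{t\le T}N_t^3\le C(1+\bar R)\sqrt T+C\sum_{t\le T}\xi_t^3.$$

*Proof.* For $\nu=0$ this follows from $N_t\le G$, so let $\nu>0$.

We use the Moreau envelope $f_\mu(x)=\min_z\{f(z)+\|x-z\|^2/(2\mu)\}$. It is convex, satisfies $f^*\le f_\mu\le f$, and has a $1/\mu$-Lipschitz gradient. Furthermore, $h=\nabla f_\mu(x)$ if and only if $h\in\partial f(x-\mu h)$ [21]. The envelope theorem gives $\partial_\mu f_\mu(x)=-\frac12\|\nabla f_\mu(x)\|^2$.

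We also need the standard inequality
$$\langle y,x-z\rangle\ge\tfrac12(2H)^{-1/\nu}\|y\|^{1+1/\nu},\qquad y=\nabla f(x)-\nabla f(z). \tag{13}$$
To verify it for $y\neq0$, note that $z$ minimises $\phi=f-\langle\nabla f(z),\cdot\rangle$. With $\varrho=(\|y\|/(2H))^{1/\nu}$,
$$\phi(z)\le\phi(x-\varrho y/\|y\|)\le\phi(x)-\varrho\|y\|+H\varrho^{1+\nu}=\phi(x)-\varrho\|y\|/2.$$
Convexity gives $\phi(x)-\phi(z)\le\langle y,x-z\rangle$, and (13) follows.

Set $r=1+1/\bar\nu\ge4$ and $\mu_t=\xi_t^{r-3}/M$, where $M\ge1$ is chosen below. Until then, all constants are independent of $M$. Since $\xi_t^{r-2}=t^{-1/2}$, we have $a_t/\mu_t\le CM\xi_t$.

Fix $t$. For $s\le t$, define
$$h_s=\nabla f_{\mu_t}(\theta_{s-1}),\qquad y_s=g_s-h_s,\qquad\bar y=\sum_s\omega_{ts}y_s,\qquad Y^3=\sum_s\omega_{ts}\|y_s\|^3.$$
Jensen's inequality gives $\|\bar y\|\le Y$. Apply (13) with $x=\theta_{s-1}$ and $z=x-\mu_th_s$. First, $\langle h_s,y_s\rangle\ge0$, so $\|h_s\|$ and $\|y_s\|$ are at most $\|g_s\|\le G$. Second, since $r\ge1+1/\nu$ and $\|y_s\|\le G$,
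$$\langle h_s,y_s\rangle\ge c_0\|y_s\|^r/\mu_t\ge c_0M(\|y_s\|^3-\xi_t^3). \tag{14}$$

Substituting $m_t=\sigma_th_t+\bar y+\sum_s\omega_{ts}(h_s-h_t)$ gives
$$\begin{aligned}\langle h_t,p_tm_t\rangle={}&\sigma_t\langle h_t,p_th_t\rangle+\sum_s\omega_{ts}\langle h_s,y_s\rangle-\langle h_t,q_t\bar y\rangle\\&+\sum_s\omega_{ts}\langle h_t-h_s,\ y_s-p_th_t\rangle.\end{aligned}$$
We bound the four terms in turn.

- By (6) and (11), the first is at least $c\|h_t\|^2$.
- By (14), the second is at least $c_0M(Y^3-\xi_t^3)$.
- By (11), the third has absolute value at most $CN_t^2Y$.
- By (12) and $\|h_t-h_s\|\le\|\theta_{t-1}-\theta_{s-1}\|/\mu_t$, the fourth has absolute value at most $CM\xi_tN_t^2$.

In addition, $\|g_t\|^3\le4G\|h_t\|^2+4Y^3/(1-\beta_1)$, so $c\|h_t\|^2+Y^3\ge c_1\|g_t\|^3$. The descent lemma for $f_{\mu_t}$ now yields
$$\begin{aligned}\frac{f_{\mu_t}(\theta_t)-f_{\mu_t}(\theta_{t-1})}{a_t}&\le-\langle h_t,p_tm_t\rangle+\frac{a_t}{2\mu_t}\|m_t\|^2\\&\le-c_1\|g_t\|^3-(c_0M-1)Y^3+C_1(Y+M\xi_t)N_t^2+c_0M\xi_t^3.\end{aligned}$$
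Let $c_2=c_1(1-\beta^3)/4$. Use $AN_t^2\le c_2N_t^3+A^3/c_2^2$ with $A=C_1Y$ and with $A=C_1M\xi_t$. Now fix $M$ so that $c_0M\ge1+C_1^3/c_2^2$. The right-hand side is then at most
$$-c_1\|g_t\|^3+2c_2N_t^3+C\xi_t^3.$$

Put $\mu_0=\mu_1$ and $\Phi_t=f_{\mu_t}(\theta_t)-f^*+\mu_tG^2/2$, so that $0\le\Phi_t\le GR_t+G^2/2$. The map $\mu\mapsto f_\mu(\theta_{t-1})+\mu G^2/2$ is nondecreasing, because $\|\nabla f_\mu(\theta_{t-1})\|\le G$. Since $\mu_t\le\mu_{t-1}$, we obtain
$$c_1\|g_t\|^3-2c_2N_t^3\le\frac{\Phi_{t-1}-\Phi_t}{a_t}+C\xi_t^3. \tag{15}$$

Finally, $N_t^3\le\sum_{s\le t}\beta^{3(t-s)}\|g_s\|^3$. For any nonincreasing positive weights $b_t$, it follows that
$$c_1\sum_{t\le T}b_t\|g_t\|^3\ge4c_2\sum_{t\le T}b_tN_t^3.$$
Summing (15) with weights $a_t$ proves the first claim. Summing it with weights $1$ and using (8) proves the second. ∎

We now prove the theorem. Let $\Delta_t=f(\theta_{t-1})-f^*\ge0$. By convexity, (6) and (12),
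$$\langle m_t,\theta_{t-1}-\theta^*\rangle\ge\sum_s\omega_{ts}\Delta_s-Ca_tN_t^2\ge(1-\beta_1)\Delta_t-Ca_tN_t^2.$$
Combining this with (10) and (11) gives
$$R_t^2+2(1-\beta_1)a_t\Delta_t\le R_{t-1}^2+Ca_t^2N_t^2+Cn^{-3/4}a_tN_t^3R_{t-1}. \tag{16}$$
Divide by $a_t$, sum, and use (8) and Jensen's inequality:
$$f(\bar\theta_T)-f^*\le\frac{C(1+\bar R^2)}{\sqrt T}+\frac{Cn^{-3/4}\bar R}{T}\sum_{t\le T}N_t^3. \tag{17}$$

*Part (b).* If $\bar R\le D$, Lemma 2 gives $\sum_{t\le T}N_t^3\le CT^{1/2+\zeta}$. Insert this into (17).

*Part (a).* Let $U_T=\sum_{t\le T}a_t^2N_t^2$. Summing (16) gives $\bar R^2\le D^2+CU_T+Cn^{-3/4}S_T\bar R$, and therefore
$$\bar R^2\le C(1+U_T+n^{-3/2}S_T^2). \tag{18}$$
Since $\sum_{t\le T}N_t^3\le S_T/a_T$, (17) bounds the error by $C(1+U_T+n^{-3/2}S_T^2)/\sqrt T$.

By Lemma 2, $S_T\le CT^\zeta$ for $\nu\ne1/4$, and $S_T\le C(1+\log T)$ for $\nu=1/4$. For $\nu=0$, we have $U_T\le C(1+\log T)$. For $\nu>0$, we have $S_T\le CT^{\zeta'}$ for some $\zeta'<1/2$, and Hölder's inequality gives
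$$\sum_{2^j\le t<2^{j+1}}a_t^2N_t^2\le S_{2^{j+1}}^{2/3}\Big(\sum_{t\ge2^j}a_t^4\Big)^{1/3}\le C\,2^{j(2\zeta'-1)/3}.$$
This is summable in $j$, so $U_T\le C$. Part (a) follows.

*Part (c).* For $\nu>1/4$, both $S_T$ and $U_T$ are bounded. Hence the iterates are bounded by (18). The error terms in (16) are then summable for every minimiser $\theta^*$, so $R_t$ converges and $\sum_ta_t\Delta_t<\infty$.

As $\sum_ta_t=\infty$, some cluster point of the iterates is a minimiser. Taking it as $\theta^*$ gives $R_t\to0$. Kronecker's lemma gives $a_T\sum_{t\le T}\Delta_t\to0$, which implies the last claim. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

Throughout, $\lambda=1$ and $\beta_1^2<\beta_2$. Define
$$\psi(u)=\frac{1-\tau}{\sqrt{1+u/\epsilon}-\tau}.$$
If some coordinate of a layer always has zero gradient, then $p_t=\psi(u_t)$ on that layer. Direct calculation gives
$$\frac{1-\tau}{\sqrt{1+u/\epsilon}}\le\psi(u)\le\frac1{\sqrt{1+u/\epsilon}},\qquad\frac{u}{2(u+\epsilon)}\le-\frac{d\log\psi}{d\log u}\le1. \tag{19}$$

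Choose a power of two $P\ge4$ with $P\beta_1^{P-1}<1$ and $P(1-\beta_1)>1$. By concavity in $\ell$,
$$\min_{1\le\ell\le P-1}\big(\ell/P-\beta_1^{P-\ell}\big)>0. \tag{20}$$
Set $n_0=4P$.

**Lemma 3.** *There are $c,C$, depending only on $(\beta_1,\beta_2,\tau)$, with the following property. Let $n\ge n_0$, let $1\le k\le n/16$ be an integer, and suppose $\alpha>0$, $C\alpha a_1\le D$ and $0\le\mu\le c\,\psi(\alpha^2)a_T$. Put*
$$\chi=\alpha\Big(\frac kn\Big)^{1/4}\min\Big\{1,\frac{\alpha^2}{\epsilon\sqrt{kn}}\Big\}.$$
*There are two $2\alpha$-Lipschitz convex instances satisfying, respectively:*

*(i) $R_t\le D$ for all $t\le T$, and $f(\bar\theta_T)-f^*\ge cD\chi$;*

*(ii) $R_0\le D$, and $f(\bar\theta_T)-f^*\ge c\,\psi(\alpha^2)\chi^2a_T(T-1)$.*

*If $\mu>0$, their gradients are $1/\mu$-Lipschitz. If $\mu=0$, they are polyhedral, independent of $T$, and differentiable at every iterate.*

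*Proof.* We prescribe a periodic gradient sequence, compute the resulting trajectory, and then exhibit a convex function with these gradients.

**Step 1: The gradients.** We work in a layer of size $n$. Let $n'\in[n/4,n/2]$ be a multiple of $P-1$.

Take a Sylvester–Hadamard matrix of order $P$ and delete its all-one column. Repeat each remaining column $n'/(P-1)$ times and divide by $\sqrt{n'}$. The rows $o_1,\ldots,o_P$ have entries $\pm1/\sqrt{n'}$ and satisfy
$$\sum_jo_j=0,\qquad\langle o_i,o_j\rangle=\frac{P\,1\{i=j\}-1}{P-1}.$$
Extend them periodically. These $n'$ coordinates form the clock.

For $\delta\in[0,1]$, define $b_t\in\mathbb R^4$ by
$$b_t[i]=4\cdot1\{t\equiv i\bmod4\}-1+\delta.$$
Then $\langle b_t,\mathbf 1\rangle=4\delta$ and $\|b_t\|^2=12+4\delta^2\le16$. Embed $\mathbb R^4$ isometrically in $4k$ further coordinates by $y\mapsto(y,\ldots,y)/\sqrt k$. With this identification, prescribe
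$$g_t=\alpha(o_t,\rho b_t,0),\qquad\rho=\rho_0(k/n)^{1/4}.$$
The zero block contains the rest of this layer, which is nonempty, and all other layers. The constant $\rho_0\le1/4$ is fixed in Step 4. Until then, no constant depends on it or on $\delta$.

We have $\|g_t\|\le2\alpha$. The mean gradient over a period is $\bar g=\alpha\rho\delta(0,\mathbf 1,0)$, and $\langle g_t,\bar g\rangle=\|\bar g\|^2$ for every $t$.

**Step 2: The momenta.** Let $O_t$ and $M_t$ be the first momenta of $o_t$ and $b_t$. Let $B_t$ be the bias-corrected second momentum of $b_t$. A superscript $\circ$ denotes the periodic solution of the corresponding uncorrected recursion. Then
$$O_t=O_t^\circ-\beta_1^tO_0^\circ,\qquad M_t=M_t^\circ-\beta_1^tM_0^\circ,\qquad B_t=\frac{B_t^\circ-\beta_2^tB_0^\circ}{1-\beta_2^t}.$$

Put $z=\alpha^2\rho^2/k=\rho_0^2\alpha^2/\sqrt{kn}$. The entries of $\hat v_t$ are $\alpha^2/n'$ on the clock and $zB_t[i]$ on the second block. The down-scaling factor is therefore
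$$\gamma_t=\frac{(1+\rho^2(12+4\delta^2))^2}{n/n'+\rho_0^4\|B_t\|^2}\in[1/5,1].$$
The vectors $B_t^\circ$ are cyclic shifts of one another. Replacing $B_t$ by $B_t^\circ$ thus gives a number $\gamma\in[1/5,1]$ independent of $t$, and $|\log(\gamma_t/\gamma)|\le C\rho_0^4\beta_2^t$.

On the clock, $p_t$ equals the scalar $\pi_t=\psi(\alpha^2\gamma_t/n')$. Let $\pi=\psi(\alpha^2\gamma/n')$. Since $z\ge\rho_0^2\alpha^2\gamma/n'$, (19) gives
$$|\pi_t-\pi|\le C\rho_0^4\pi\beta_2^t,\qquad\psi(z)\le C\pi/\rho_0. \tag{21}$$

On the second block, $p_tm_t=\alpha\rho r_t$, where $r_t=\psi(z\gamma_tB_t)M_t$. Let $r_t^\circ=\psi(z\gamma B_t^\circ)M_t^\circ$. We claim that
$$\|r_t^\circ\|\le C\psi(z),\qquad\|r_t-r_t^\circ\|\le C\psi(z)\max\{\beta_1,\beta_2\}^t. \tag{22}$$
The entries of $B_t^\circ$, and those of $B_t$ for $t\ge4$, lie in $[9(1-\beta_2)\beta_2^3,16]$. Hence (19) gives the first bound, and the second for $t\ge4$. For $t\le3$, use $|M_t|\le C\sqrt{B_t}$ from (7), together with $\sqrt B\,\psi(z\gamma_tB)\le C\psi(z)$ for $0\le B\le16$, which follows from (19).

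**Step 3: The drift.** Let $J(\delta)=\frac14\sum_{t=1}^4r_t^\circ[i]$. It is continuous in $\delta$ and, by symmetry, independent of $i$.

Write $W_j(x)=x^j/(1+x+x^2+x^3)$ for $j=0,\ldots,3$. When $t\equiv i+j\bmod4$,
$$M_t^\circ[i]=4W_j(\beta_1)-1+\delta,\qquad B_t^\circ[i]=(1-\delta)^2+8(1+\delta)W_j(\beta_2).$$
Let $\psi_j$ be the corresponding value of $\psi(z\gamma B_t^\circ[i])$, and let $\bar\psi=\frac14\sum_j\psi_j$. Then
$$J=\delta\bar\psi-\frac14\sum_{j<j'}(\psi_{j'}-\psi_j)\big(W_j(\beta_1)-W_{j'}(\beta_1)\big).$$
Every summand is nonnegative, since $W_j$ is nonincreasing in $j$.

We keep the pair $(j,j')=(0,1)$ and use $W_0(x)-W_1(x)\ge(1-x)/4$. By (19), the four values $\psi_j$ are within constant factors of one another, and $\log(\psi_1/\psi_0)\ge c\min\{1,z/\epsilon\}$. Consequently,
$$J(\delta)\le(\delta-2\delta_0)\bar\psi,\qquad\delta_0=c\min\{1,z/\epsilon\}\le1/2.$$
On the other hand, $J(1)=\sum_j\psi_jW_j(\beta_1)>0$. We choose $\delta$ as follows.

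- For (i), take $\delta\in[2\delta_0,1]$ with $J=0$, by the intermediate value theorem.
- For (ii), take $\delta=\delta_0$. As $16z\le\alpha^2$, this gives $J\le-\delta_0\psi(\alpha^2)$.

In both cases $J\le0$.

**Step 4: The trajectory.** For $t\ge0$, define $\theta_t=(x_t,y_t,0)$ by
$$x_t=\alpha\sum_{s>t}a_s\pi_sO_s,\qquad y_t=-\alpha\rho J\Gamma_t\mathbf 1+\alpha\rho\sum_{s>t}a_s(r_s-J\mathbf 1).$$
The periodic sequences $O_s^\circ$ and $r_s^\circ-J\mathbf 1$ have mean zero. By (21), (22) and Abel summation, both series converge, and
$$\|x_t\|\le C\alpha\pi a_{t+1},\qquad\|y_t+\alpha\rho J\Gamma_t\mathbf 1\|\le C\alpha\rho\psi(z)a_{t+1}. \tag{23}$$
By construction, these points satisfy (3) for the prescribed gradients.

We next show that the clock selects the correct piece. Let $A_j=(1-\beta_1)\sum_{i\ge0}\beta_1^ia_{j+i}$. The sequence $a_t$ is a multiple of $\sum_{i\ge0}t^{-1/2}\beta_1^{it}$, so it is convex and decreases to zero. The same is true of $A_t$. Moreover,
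$$\sum_{s\ge t}a_sO_s=\sum_{j\ge t}A_jo_j+A_t\sum_{1\le j<t}\beta_1^{t-j}o_j. \tag{24}$$
This rearrangement is valid because the two sides, truncated at index $S$, differ by $O(a_S)$.

Fix $1\le\ell\le P-1$. With congruences modulo $P$,
$$\tfrac{P-1}{P}\langle o_t-o_{t+\ell},o_j\rangle=1\{j\equiv t\}-1\{j\equiv t+\ell\}.$$
Apply this linear functional to (24). By convexity, the first sum contributes
$$\sum_{i\ge0}(A_{t+iP}-A_{t+iP+\ell})\ge\frac\ell P\sum_{i\ge0}(A_{t+iP}-A_{t+(i+1)P})=\frac\ell PA_t.$$
The second contributes $A_t$ times a possibly empty initial part of the alternating series $-\beta_1^{P-\ell}+\beta_1^P-\beta_1^{2P-\ell}+\cdots$. This is at least $-A_t\beta_1^{P-\ell}$. Using (20), (21) and $A_t\ge(1-\beta_1)a_t$, we obtain
$$\langle o_t-o_{t+\ell},x_{t-1}\rangle\ge(c-C\rho_0^4)\alpha\pi a_t.$$
A bound of the same form holds for $\langle o_t,x_{t-1}\rangle$, because $o_t=\frac1P\sum_{\ell=1}^{P-1}(o_t-o_{t+\ell})$.

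The drift part of $y_{t-1}$ is orthogonal to $b_t-b_{t+\ell}$ and has a nonnegative inner product with $b_t$. By (21) and (23), the rest of $y_{t-1}$ contributes at most $C\alpha^2\rho^2\psi(z)a_t\le C\rho_0\alpha^2\pi a_t$ in absolute value to any $\langle g_j,\theta_{t-1}\rangle$. We now fix $\rho_0$ small enough. For all $t\ge1$ and $1\le\ell\le P-1$,
$$\min\big\{\langle g_t-g_{t+\ell},\theta_{t-1}\rangle,\ \langle g_t,\theta_{t-1}\rangle\big\}\ge c\alpha^2\pi a_t\ge c\alpha^2\psi(\alpha^2)a_t. \tag{25}$$
With $\rho_0$ fixed, we also have $\|\bar g\|=2\alpha\rho\delta\ge c\chi$.

**Step 5: The objective.** Define
$$\phi(\theta)=\max\big\{\langle g_1,\theta\rangle,\ldots,\langle g_P,\theta\rangle,\ -D\|\bar g\|/2\big\}.$$
Let $f=\phi$ if $\mu=0$, and let $f$ be the Moreau envelope $\phi_\mu$ otherwise. This function is convex and $2\alpha$-Lipschitz. Its minimum $-D\|\bar g\|/2$ is attained at $\theta^*=-D\bar g/(2\|\bar g\|)$.

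Replacing $\theta_{t-1}$ by $\theta_{t-1}-\mu g_t$ changes the quantities in (25) by at most $8\mu\alpha^2$. For the allowed $\mu$ and all $t\le T$, the piece with slope $g_t$ is therefore the only active piece of $\phi$ at $\theta_{t-1}-\mu g_t$. Thus $\nabla f(\theta_{t-1})=g_t$. By induction, SET-Adam started at $\theta_0$ follows the constructed trajectory up to time $T$.

By (23), $R_t\le D/2+2\alpha\rho|J|\Gamma_t+C\alpha a_1$, which gives both distance claims. Since $\phi\ge\langle\bar g,\cdot\rangle$, we have $f(\theta)\ge\langle\bar g,\theta\rangle-\mu\|\bar g\|^2/2$. Using (23), $C\alpha a_1\le D$ and $\frac1T\sum_{t<T}\Gamma_t\ge a_T(T-1)/2$, we conclude that
$$f(\bar\theta_T)-f^*\ge\|\bar g\|\big(D/4+\alpha\rho|J|a_T(T-1)\big).$$
The two choices of $\delta$ give (i) and (ii). ∎

**Proof of Theorem 3(a).** Let $Q=G^2/\epsilon$. Apply Lemma 3(i) with
$$\alpha=G/2,\qquad k=\min\{\lceil Q^2/n\rceil,\lfloor n/16\rfloor\}.$$
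The restriction on $\eta$ ensures $C\alpha a_1\le D$. If $Q\le\sqrt n$, then $k=1$ and $\chi\ge cGQn^{-3/4}$. Otherwise $\min\{Q^2/n,n/32\}\le k\le2Q^2/n$, so $\chi\ge cG\min\{\sqrt{Q/n},1\}$. In both cases $\chi\ge cG\Lambda$. Take $\mu=0$ for the polyhedral instance and a small $\mu>0$ for the differentiable one. ∎

**Proof of Theorem 3(b).** We first obtain the term $T^{-1/2}$. Let $f$ be the Moreau envelope of $\alpha|\theta[1]|$ with parameter $1/H$, where $\alpha=\alpha_0/\sqrt T$ and $\alpha_0$ is a small constant. It is $G$-Lipschitz, and it is $\nu$-smooth because $\min\{2\alpha,Hx\}\le Hx^\nu$ when $2\alpha\le H$.

Start at $\theta_0=(D,0,\ldots,0)$. The first coordinate decreases by at most $\alpha\Gamma_T\le D/2$ in total. Hence $R_t\le D$ for $t\le T$, and
$$f(\bar\theta_T)-f^*\ge\alpha D/2-\alpha^2/(2H)\ge c/\sqrt T.$$
This settles $\nu\ge1/4$, where $Z\le1$.

For $\nu<1/4$, apply Lemma 3 with
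$$k=1,\qquad\alpha=\alpha_0T^{-\nu/(2-2\nu)},\qquad\mu=c\,\psi(G^2)a_T.$$
The resulting functions satisfy
$$\|\nabla f(x)-\nabla f(x')\|\le\min\{4\alpha,\|x-x'\|/\mu\}\le(4\alpha)^{1-\nu}\mu^{-\nu}\|x-x'\|^\nu.$$
The powers of $T$ cancel in this coefficient. For a small constant $\alpha_0$, the functions are therefore $\nu$-smooth and $G$-Lipschitz, and $C\alpha a_1\le D$. Also $\chi\ge c\alpha^3n^{-3/4}\ge cZ/\sqrt T$.

Instances (i) and (ii) thus have errors at least $cZ/\sqrt T$ and $cZ^2/\sqrt T$, respectively. In each case, taking the worse of this instance and the first example completes the proof. ∎

**Proof of Corollary 1.** Suppose $\gamma_{l,t}=1$. Then $\langle u_{l,t},\hat v_{l,t}\rangle\le\|\hat v_{l,t}\|_1^2$ and $\|u_{l,t}\|_\infty\le\|\hat v_{l,t}\|_1$ replace (4). The upper bounds follow with $n$ replaced by $1$.

For the lower bounds, take $k=1$ and $\rho=\rho_0$ in the proof of Lemma 3. Now $\gamma_t=\gamma=1$ and $z=\rho_0^2\alpha^2$, so (21) and (22) still hold. The remaining steps are unchanged and give $\chi=\alpha\min\{1,\alpha^2/\epsilon\}$, as required.

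For $\cos^j$ with $j\ge2$, the vector $u_t$ is at most its value for $j=2$ at the same $\hat v_t$, so the upper bounds persist. In Lemma 3, $\gamma_t$ and $\gamma$ are raised to the power $j/2$. They remain bounded below, and the estimate of their logarithmic ratio changes only by a constant factor. The proof therefore applies as written. ∎
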